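\documentclass[aps,pre,onecolumn,nofootinbib]{revtex4}
\usepackage{amsmath,amssymb}

\begin{document}

\title{Large deviations of linear statistics in chaotic cavities
from convexity and scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give a short proof of the large deviation formulas of Vivo, Majumdar and
Bohigas for linear statistics $A=\sum_i a(T_i)$ of the transmission eigenvalues
of a chaotic cavity with two ideal $N$-channel leads. For $\beta\ge1$ and any
smooth $a$ without flat points, we show that the density of $A$ satisfies
$-2\log\mathcal P_A(Nx,N)/\beta N^2\to\Psi_A(x)$ at every $x$ inside the range
of $a$. We then find the full rate functions of the conductance and the shot
noise, and the Gaussian region and left tail of every integer moment, without
solving a saddle point equation. The Gaussian region is the equality case of the
Cauchy--Schwarz inequality. It determines the left tail for $a(T)=T^n$, because
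to the left of the mean $\Psi_A(e^s)+s/n$ is convex and nondecreasing, and its
slope vanishes where the Gaussian region ends. The shot noise reduces to the
conductance by doubling an angle. Two appendices use classical methods to prove
the limiting variances and the existence of four regimes for the second moment,
with a corrected value of the last critical point.
\end{abstract}

\maketitle

\section{Introduction}

In Random Matrix Theory, a chaotic cavity attached to two ideal leads with $N$
open channels each is described by a scattering matrix from one of Dyson's
circular ensembles. Transport through the cavity is governed by the eigenvalues
$T_i\in[0,1]$ of $tt^\dagger$, where $t$ is the transmission block. Their joint
density is \cite{beenakker,forrester}
\begin{equation}\label{jpd}
P(T_1,\dots,T_N)\propto\prod_{i<j}|T_i-T_j|^\beta\prod_{i=1}^N T_i^{\beta/2-1}.
\end{equation}
The physical symmetry classes are $\beta=1,2,4$, and we allow any fixed
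$\beta\ge1$. The observables of interest are linear statistics
$A=\sum_i a(T_i)$, in particular
\begin{align}
G&=\textstyle\sum_i T_i &&\text{(conductance)},\\
P&=\textstyle\sum_i T_i(1-T_i) &&\text{(shot noise)},\\
\mathcal T_n&=\textstyle\sum_i T_i^n &&\text{(integer moments)}.
\end{align}

Means and variances of these quantities have been studied for a long time
\cite{beenakker}, and exact representations of the distributions of $G$ and $P$
exist at finite $N$ \cite{kss,ok}. For large $N$, Vivo, Majumdar and Bohigas
(VMB) \cite{vmbletter,vmb} found that the density $\mathcal P_A(A,N)$ of $A$
generically obeys
\begin{equation}\label{ldp}
\lim_{N\to\infty}\left[-\frac{2\log\mathcal P_A(Nx,N)}{\beta N^2}\right]=\Psi_A(x).
\end{equation}
They computed the rate function $\Psi_A$ completely for $G$ and $P$, and in part
for $\mathcal T_n$. Their derivation writes a Laplace transform as a functional
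integral. For each phase of the resulting Coulomb gas, it anticipates the
support, solves a singular integral equation, evaluates the action and takes a
Legendre transform.

The shortest later derivation known to us replaces the evaluation of the action
by a thermodynamic identity \cite{shortcut,joint,gt}. Example~1 of Cunden, Facchi
and Vivo \cite{shortcut} is the conductance problem up to an affine change of
variable. This route still solves the integral equation in every phase. Its
rigorous basis is the large deviation principle for the empirical measure
\cite{bag,hp}, which controls probabilities of intervals and does not by itself
give the pointwise limit \eqref{ldp}.

Our aim is to prove \eqref{ldp} and the VMB rate functions with no integral
equation. The main observation is that the logarithmic tails need no separate
calculation: scaling and convexity force them once the Gaussian region is known,
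and that region takes one use of the Cauchy--Schwarz inequality. The limit
\eqref{ldp} is proved directly for the density. Apart from textbook real
analysis, the only result we quote is the local central limit theorem for
independent variables.

Most of the tools are classical. The cosine expansion of the logarithmic kernel
is often attributed to Haagerup. It is applied to energies and equilibrium
measures in \cite{lp,lp2,walls}, and its circular version is familiar from the
ungapped phase of the Gross--Witten--Wadia model \cite{gww}. Regularizing the
kernel for an upper bound and using Jensen's inequality for a lower bound are
standard steps \cite{bag,hp}. The convexity we use is a multiplicative form of
McCann's displacement convexity \cite{mccann}, which was applied to logarithmic
energies in \cite{lp}. Its finite $N$ counterpart, the log-concavity of the
Vandermonde factor in the variables $\log T_i$, is used for instance in
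\cite{logconcave}. VMB already use a quadratic substitution for one phase of the
shot noise. We are not aware of an earlier argument that deduces the tails from
the Gaussian region.

The statements are collected in Section~\ref{sec:results}, and the general
arguments are in Section~\ref{sec:method}. Sections~\ref{sec:G}, \ref{sec:P} and
\ref{sec:T} apply them to the three observables, and Section~\ref{sec:end}
concludes. The appendices deal with two complementary claims of \cite{vmb} and
are not used in the main text.

\section{Summary of results}\label{sec:results}

Throughout, $\mu$ and $\nu$ denote probability measures on $[0,1]$, and
$d\omega=dT/(\pi\sqrt{T(1-T)})$ is the arcsine law. The energy of $\mu$ is
\begin{equation}
I(\mu)=\iint K\,d\mu\,d\mu,\qquad K(T,T')=-\log\left(4|T-T'|\right).
\end{equation}

\medskip\noindent{\bf General linear statistics:}
Some condition on $a$ is needed in \eqref{ldp}, since $A$ has an atom if $a$ is
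constant on an interval. Call $a$ \emph{admissible} if it is continuous and the
image of $\omega$ under $a$ has a density in $L^p$ for some $p>1$. This includes
every $a\in C^\infty[0,1]$ without flat points (points where all derivatives
vanish), and so every nonconstant polynomial.

\emph{Let $\beta\ge1$ and let $a$ be admissible. For all large $N$, the statistic
$A$ has a continuous density $\mathcal P_A$ on $\mathbb R$, and \eqref{ldp} holds
at every $x\in(\min a,\max a)$ with}
\begin{equation}\label{var}
\Psi_A(x)=\inf\Big\{I(\mu):\int a\,d\mu=x\Big\}.
\end{equation}
At the two endpoints the continuous density vanishes, so the limit there is
$+\infty$.

\medskip\noindent{\bf Distribution of the conductance $G$:}
The rate function is
\begin{equation}\label{PsiG}
\Psi_G(x)=\begin{cases}
\frac12-\log(4x), & 0<x\le\frac14,\\[2pt]
8\left(x-\frac12\right)^2, & \frac14\le x\le\frac34,\\[2pt]
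\frac12-\log[4(1-x)], & \frac34\le x<1.
\end{cases}
\end{equation}

\medskip\noindent{\bf Distribution of the shot noise $P$:}
We have $\Psi_P(x)=\frac12\Psi_G(4x)$, that is,
\begin{equation}\label{PsiP}
\Psi_P(x)=\begin{cases}
\frac14-2\log2-\frac12\log x, & 0<x\le\frac1{16},\\[2pt]
64\left(x-\frac18\right)^2, & \frac1{16}\le x\le\frac3{16},\\[2pt]
\frac14-2\log2-\frac12\log\left(\frac14-x\right), & \frac3{16}\le x<\frac14.
\end{cases}
\end{equation}

\medskip\noindent{\bf Distribution of the integer moments $\mathcal T_n$:}
For $n\ge1$ put
\begin{equation}
m_n=4^{-n}\binom{2n}{n}=\frac{\Gamma(n+1/2)}{\sqrt\pi\,\Gamma(n+1)},\qquad
d_n=-2^{1-2n}\min_\theta\sum_{k=1}^n k\binom{2n}{n+k}\cos k\theta>0 .
\end{equation}
With $x_1=m_n/2$ and $x_2=m_n+nm_n^2/(2d_n)$, we have
\begin{equation}\label{PsiT}
\Psi_{\mathcal T_n}(x)=\begin{cases}
\dfrac1n\left[\dfrac12-\log\dfrac{2x}{m_n}\right], & 0<x\le x_1,\\[10pt]
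\dfrac2n\left(\dfrac{x}{m_n}-1\right)^2, & x_1\le x\le x_2.
\end{cases}
\end{equation}
At each junction in \eqref{PsiG}, \eqref{PsiP} and \eqref{PsiT}, direct
differentiation shows that two derivatives are continuous and the third jumps.
These are the closed-form rate functions of \cite{vmb}, with the same ranges of
validity.

\medskip\noindent{\bf Complements:}
Appendix~\ref{app:var} proves that
$\langle\mathcal T_n\rangle=Nm_n+O(1)$, $\langle P\rangle=N/8+O(1)$, and
\begin{equation}\label{variances}
\lim_{N\to\infty}\mathrm{var}(P)=\frac1{64\beta},\qquad
v(n)=\lim_{N\to\infty}\mathrm{var}(\mathcal T_n)=\frac{nm_n^2}{2\beta},\qquad
\lim_{n\to\infty}v(n)=\frac1{2\pi\beta}.
\end{equation}
Appendix~\ref{app:two} proves that $\Psi_{\mathcal T_2}$ is real analytic on
$(0,1)$ except at exactly three points: $x_1=3/16$, $x_2=3/4$ and
$x_3\approx0.830$. This confirms the four regimes announced in \cite{vmb}. The
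value $29/36$ given there for the third point is too small.

\section{The method}\label{sec:method}

In this section $a$ is admissible and $\Psi$ denotes the right side of
\eqref{var}. We call $\int a\,d\mu$ the \emph{mean} of $\mu$.

\subsection{The energy as a sum of squares}\label{sec:energy}

Write $T=\cos^2(\theta/2)$ with $\theta\in[0,\pi]$, so that
$d\omega=d\theta/\pi$ and $K=-\sum_\pm\log|1-e^{i(\theta\pm\theta')}|$. For
$0<r<1$ define
\begin{equation}\label{Kr}
K_r=-\sum_\pm\log\left|1-re^{i(\theta\pm\theta')}\right|
=2\sum_{k\ge1}\frac{r^k}{k}\cos k\theta\cos k\theta'\le-2\log(1-r).
\end{equation}
Since $|1-re^{i\phi}|^2/r=|1-e^{i\phi}|^2+(1-r)^2/r$, the function $K_r+\log r$
increases to $K$ as $r\uparrow1$. Monotone convergence gives
\begin{equation}\label{squares}
I(\mu)=2\sum_{k\ge1}\frac{c_k(\mu)^2}{k},\qquad c_k(\mu)=\int\cos k\theta\,d\mu .
\end{equation}
Thus $I\ge0$, $I(\omega)=0$, and $I$ is strictly convex where it is finite. In
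particular \eqref{var} has at most one minimizer.

Call a measure \emph{regular} if it has a continuous, strictly positive density
with respect to $\omega$. Regular measures have finite energy. For any $\mu$, the
Poisson integral $1+2\sum_k r^{k/2}c_k(\mu)\cos k\theta$ is the density of a
regular measure $\mu_r$, and
\begin{equation}\label{smooth}
I(\mu_r)=\iint K_r\,d\mu\,d\mu\le I(\mu),\qquad
\sup_\mu\Big|\int a\,d\mu_r-\int a\,d\mu\Big|\to0\quad(r\uparrow1).
\end{equation}
The second statement holds because the Poisson integrals of a continuous function
converge uniformly.

Given $x\in(\min a,\max a)$, smoothing point masses at the extrema of $a$ yields
regular measures $\nu_\pm$ with means on either side of $x$. Taking mixtures, we
see that $\Psi$ is finite and convex on this interval, hence continuous. Moreover,
\emph{the infimum in \eqref{var} may be restricted to regular measures}. Indeed,
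if $\mu$ has mean $x$, then so does $(1-\delta)\mu_r+\delta\nu_\pm$ for a suitable
sign and a $\delta\ge0$ that tends to $0$ as $r\uparrow1$. This mixture has energy
at most $I(\mu)+\delta I(\nu_\pm)$.

\subsection{The large deviation formula for the density}

The law \eqref{jpd} equals $W\omega^{\otimes N}/Z_N$, where
$Z_N=\int W\,d\omega^{\otimes N}$ and
\begin{equation}
W=\exp\Big(-\frac\beta2\sum_{i\ne j}K(T_i,T_j)\Big)\prod_i w(T_i),\qquad
w(T)=T^{(\beta-1)/2}(1-T)^{1/2}\le1 .
\end{equation}
The function $W$ is continuous on $[0,1]^N$.

\medskip\noindent{\bf Existence of the density:}
Let $g\in L^p$ be the density of the image of $\omega$ under $a$. We may assume
$p\le2$, and we fix an integer $N_0\ge p/(p-1)$. For $N\ge N_0$ and continuous
$\Phi$, we claim that the image of $\Phi\,\omega^{\otimes N}$ under $A$ has a
continuous density $y\mapsto[\Phi]_y$.

If $\Phi=\prod_i\phi_i(T_i)$, this image is a convolution of $N$ functions in
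$L^1\cap L^p$. Its Fourier transform is integrable by the Hausdorff--Young and
H\"older inequalities, which gives the claim. Linear combinations of products are
uniformly dense and satisfy $|[\Phi]_y|\le C\|\Phi\|_\infty$ with
$C=\|g^{*N_0}\|_\infty$, so the claim extends to all $\Phi$.

The functional $\Phi\mapsto[\Phi]_y$ is positive, and it vanishes when $\Phi=0$
near $\{A=y\}$. It is therefore a measure on $\{A=y\}$ of mass at most $C$, and
\begin{equation}\label{ratio}
\mathcal P_A(y,N)=[W]_y/Z_N .
\end{equation}

If $a$ is smooth without flat points, then $da/d\theta$ has finitely many zeros,
all of finite order. Each interval of monotonicity contributes to $g$ a term whose
$p$-th power has integral $\pi^{-p}\int|da/d\theta|^{1-p}d\theta$. This is finite
for $p$ close to $1$, so $a$ is admissible, as stated in
Section~\ref{sec:results}.

\medskip\noindent{\bf Upper bound:}
Take $\mu=N^{-1}\sum_i\delta_{T_i}$ and $r=1-1/N$. Using $K\ge K_r+\log r$, and
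bounding the diagonal terms by \eqref{Kr}, we get
\begin{equation}\label{upper}
-\frac2\beta\log W\ge\sum_{i\ne j}K(T_i,T_j)\ge N^2I(\mu_r)-2N\log N+N^2\log r
=N^2\left[I(\mu_r)-o(1)\right].
\end{equation}
On $\{A=Nx\}$ we have $I(\mu_r)\ge\Psi(x)-o(1)$ uniformly, by \eqref{smooth} and
the continuity of $\Psi$. Hence
\begin{equation}\label{ub}
\log[W]_{Nx}\le-\frac\beta2N^2\Psi(x)+o(N^2).
\end{equation}
Since $I\ge0$, \eqref{upper} also gives $\log Z_N\le o(N^2)$. Jensen's inequality
and $I(\omega)=0$ give $\log Z_N\ge N\int\log w\,d\omega$. So $\log Z_N=o(N^2)$.

\medskip\noindent{\bf Lower bound:}
We use the local central limit theorem (Ref.~\cite{petrov}, Chapter VII) in the
following form. \emph{Let $h_N$ be the density of a sum of $N$ independent copies
of a variable with mean $x$ and variance $0<\sigma^2<\infty$. If $h_N$ is bounded
and continuous for large $N$, then
$\sqrt N\,h_N(Nx+y)\to(2\pi\sigma^2)^{-1/2}$, uniformly for bounded $y$.}

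Let $\mu=f\omega$ be regular with mean $x$. The theorem applies to $a(T)$ with
$T\sim\mu$, for which $h_N(y)=[f^{\otimes N}]_y$. Consider $N$ independent samples
of $\mu$ conditioned on $A=Nx$, that is, the expectation
$\mathbb E^*\Phi=[f^{\otimes N}\Phi]_{Nx}/h_N(Nx)$. Under it, each pair
$(T_i,T_j)$ with $i\neq j$ has density
\begin{equation}
\frac{h_{N-2}\big(Nx-a(T)-a(T')\big)}{h_N(Nx)}=1+o(1)
\end{equation}
with respect to $\mu\otimes\mu$, uniformly in $T,T'$. The kernel $K$ is
$\mu\otimes\mu$-integrable and $\log(w/f)$ is $\mu$-integrable. Jensen's
inequality therefore yields
\begin{equation}\label{lb}
\log[W]_{Nx}\ge\log h_N(Nx)+\mathbb E^*\log\frac{W}{f^{\otimes N}}
=-\frac\beta2N^2I(\mu)+o(N^2).
\end{equation}
Optimizing over regular $\mu$ and combining with \eqref{ratio} and \eqref{ub}
proves \eqref{ldp} with the rate function \eqref{var}.

\subsection{The Gaussian region}

A nonconstant polynomial has a finite expansion
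$a=a_0+\sum_{k\ge1}a_k\cos k\theta$. Put
\begin{equation}\label{VD}
V=\sum_k ka_k^2,\qquad D(\theta)=\sum_k ka_k\cos k\theta .
\end{equation}
If $\mu$ has mean $x$, the Cauchy--Schwarz inequality and \eqref{squares} give
\begin{equation}\label{CS}
(x-a_0)^2=\Big(\sum_{k\ge1}a_kc_k(\mu)\Big)^2\le\frac V2\,I(\mu).
\end{equation}
Equality holds exactly when $c_k(\mu)=(x-a_0)ka_k/V$ for all $k\ge1$. This means
that $d\mu/d\omega$ is the function $f_x$ below. Hence
\begin{equation}\label{gauss}
\Psi(x)=\frac{2(x-a_0)^2}{V}\qquad\text{whenever}\qquad
f_x:=1+\frac{2(x-a_0)}{V}\,D\ge0\ \text{ on }[0,\pi].
\end{equation}

\subsection{The Gaussian region determines the tail}

\noindent{\bf Tail lemma:}
\emph{Let $a(T)=T^n$ and $m=\int T^nd\omega$. Suppose that at some
$x_1\in(0,m)$ the right derivative of $\Psi$ satisfies $x_1\Psi'(x_1^+)=-1/n$.
Then}
\begin{equation}\label{tail}
\Psi(x)=\Psi(x_1)-\frac1n\log\frac{x}{x_1}\qquad\text{for }0<x\le x_1 .
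\end{equation}

\noindent\emph{Proof.}
We show that $\chi(s)=\Psi(e^s)+s/n$ is nondecreasing and convex for
$s\le\log m$. Its right derivative vanishes at $\log x_1$, so it is then constant
to the left of that point, which is \eqref{tail}.

The contraction $T\mapsto\lambda T$, with $0<\lambda\le1$, multiplies the mean of
a measure by $\lambda^n$ and adds $-\log\lambda$ to its energy. Hence
$\Psi(\lambda^nx)\le\Psi(x)-\log\lambda$, which says that $\chi$ is nondecreasing.

For convexity, let $\mu$ and $\nu$ have finite energy and means $x,y\le m$. Write
them as the laws of nondecreasing functions $u,v$ of a uniform variable on
$(0,1)$, and let $\kappa$ be the law of $\sqrt{uv}$. For $u\ge u'\ge0$ and
$v\ge v'\ge0$, the Cauchy--Schwarz inequality in $\mathbb R^2$ gives
\begin{equation}
\sqrt{uv}-\sqrt{u'v'}\ge\sqrt{(u-u')(v-v')} .
\end{equation}
Taking logarithms and integrating, we get
$I(\kappa)\le\frac12[I(\mu)+I(\nu)]$. The mean $z=\int_0^1(uv)^{n/2}$ of $\kappa$
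is positive because $I(\kappa)<\infty$, and $z\le\sqrt{xy}$ by Cauchy--Schwarz
again. Since $\Psi$ is convex and minimal at $m$, it is nonincreasing on $(0,m]$.
Therefore
\begin{equation}
\Psi(\sqrt{xy})\le\Psi(z)\le\tfrac12\left[I(\mu)+I(\nu)\right].
\end{equation}
Taking the infimum over $\mu$ and $\nu$ shows that $\chi$ is midpoint convex.
Being continuous, it is convex. \hfill$\square$

\medskip
It also follows that contracting a minimizer at $x_1$ by the factor
$(x/x_1)^{1/n}$ gives the minimizer at $x<x_1$.

\section{Distribution of the conductance}\label{sec:G}

\subsection{Gaussian region}

Here $a=\frac12+\frac12\cos\theta$, so $V=\frac14$ and
$f_x=1+(4x-2)\cos\theta$. This is nonnegative for $\frac14\le x\le\frac34$, where
\eqref{gauss} gives $\Psi_G(x)=8(x-\frac12)^2$.

\subsection{Tails and final result}

At $x_1=\frac14$ the parabola has value $\frac12$ and slope $-4$, so
$x_1\Psi_G'(x_1^+)=-1$. The tail lemma gives $\Psi_G(x)=\frac12-\log(4x)$ for
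$x\le\frac14$. The reflection $T\mapsto1-T$ preserves the energy, so
$\Psi_G(x)=\Psi_G(1-x)$. This proves \eqref{PsiG}.

\subsection{Comparison with the saddle point derivations}

In \cite{vmb,shortcut} the three equilibrium densities must be found before the
rate function. Here they come out as a by-product. In the Gaussian region the
minimizer is $f_x\omega$. Since $f_{1/4}=2(1-T)$, contraction by $4x$ gives the
density
\begin{equation}
\frac1{2\pi x}\sqrt{\frac{4x-T}{T}},\qquad 0<T<4x,
\end{equation}
for $x\le\frac14$, and its mirror image covers $x\ge\frac34$. No support had to be
anticipated, and no variational inequality had to be checked outside the support.

\section{Distribution of the shot noise}\label{sec:P}

The map $T\mapsto1-4T(1-T)=\cos^2\theta$ doubles the angle. If $\tilde\mu$ is the
image of $\mu$ under it, then $c_k(\tilde\mu)=c_{2k}(\mu)$, and \eqref{squares}
becomes
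\begin{equation}
I(\mu)=\frac12I(\tilde\mu)+2\sum_{k\ \mathrm{odd}}\frac{c_k(\mu)^2}{k}.
\end{equation}
Every probability measure on $[0,1]$ is the image of a $\mu$ that is symmetric
about $T=\frac12$, and for this $\mu$ the odd coefficients vanish. The constraint
$\int T(1-T)\,d\mu=x$ reads $\int T\,d\tilde\mu=1-4x$. Consequently
\begin{equation}
\Psi_P(x)=\tfrac12\Psi_G(1-4x)=\tfrac12\Psi_G(4x),
\end{equation}
which proves \eqref{PsiP}.

The minimizers are the symmetric preimages of those for the conductance. As $x$
increases, their support consists of two intervals, then all of $[0,1]$, and
finally one interval around $\frac12$.

\section{Distribution of the integer moments}\label{sec:T}

\subsection{Gaussian region}

The binomial expansion of $T^n=\cos^{2n}(\theta/2)$ gives $a_0=m_n$ and
$a_k=2^{1-2n}\binom{2n}{n+k}$ for $1\le k\le n$. Put
$e_k=2^{1-2n}\binom{2n-1}{n+k-1}$, so that $e_1=m_n$ and $e_{n+1}=0$. From
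$e_k=\frac{n+k}{2n}a_k$ and $e_{k+1}=\frac{n-k}{2n}a_k$ we get
\begin{equation}
a_k=e_k+e_{k+1},\qquad ka_k=n(e_k-e_{k+1}).
\end{equation}
The two sums we need therefore telescope:
\begin{equation}\label{telescope}
V=n\sum_{k=1}^n(e_k^2-e_{k+1}^2)=nm_n^2,\qquad
\max D=D(0)=n\sum_{k=1}^n(e_k-e_{k+1})=nm_n .
\end{equation}
By definition $\min D=-d_n$. So $f_x\ge0$ exactly when
\begin{equation}
x_1=m_n-\frac{V}{2nm_n}\le x\le m_n+\frac{V}{2d_n}=x_2,
\end{equation}
and \eqref{gauss} is the second line of \eqref{PsiT}.

\subsection{Left tail and final result}

At $x_1=m_n/2$ the parabola has value $1/(2n)$ and slope $-2/(nm_n)$, so
$x_1\Psi_{\mathcal T_n}'(x_1^+)=-1/n$. The tail lemma gives the first line of
\eqref{PsiT}.

For $n=2$ we have $m_2=\frac38$ and $D=\frac12\cos\theta+\frac14\cos2\theta$,
whose minimum is $-\frac38$. Thus $x_1=\frac3{16}$, $x_2=\frac34$, and
$f_{3/4}=\frac{16}3(T-\frac14)^2$.

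\section{Conclusions}\label{sec:end}

All the closed-form rate functions of \cite{vmb} follow from the sum of squares
\eqref{squares} and the tail lemma. The argument also explains the power-law
tails. At the critical point the Gaussian cost of lowering $\mathcal T_n$ grows at
the same rate as the cost of contracting the whole gas, and convexity makes
contraction optimal from there on. The right tail of $\mathcal T_n$ for $n\ge2$
has no such scaling. For $n=2$ it is treated in Appendix~\ref{app:two}. For
$n\ge3$ it is given by \eqref{var}, and neither \cite{vmb} nor this paper
evaluates it.

\appendix

\section{Means and variances}\label{app:var}

In \cite{vmb} the variances are read off the Gaussian part of the rate function.
The limit \eqref{ldp} does not control fluctuations of order one, so a separate
proof is needed. The result is known \cite{dp}, and the argument below is the loop
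equation method of \cite{johansson}.

Let $X_k=\sum_i\cos k\theta_i$, so that $X_0=N$. Let $k,l\ge1$ and let $\varphi$
be a polynomial. The function $\sin(k\theta_i)\varphi(X_l)W$ is absolutely
continuous in $\theta_i$ and vanishes at $0$ and $\pi$. Integrating its derivative
and summing over $i$ gives
\begin{equation}\label{loop}
\big\langle Y_k\,\varphi(X_l)\big\rangle
=\frac l2\big\langle\varphi'(X_l)\,(X_{|k-l|}-X_{k+l})\big\rangle,\qquad
Y_k=kX_k+\sum_i\sin k\theta_i\,\frac{\partial\log W}{\partial\theta_i}.
\end{equation}
The Vandermonde factor contributes
$\frac\beta2\sum_{i\ne j}R_k(\theta_i,\theta_j)$ to $Y_k$, where
\begin{equation}
R_k(\theta,\phi)=\frac{\sin k\phi\sin\phi-\sin k\theta\sin\theta}{\cos\theta-\cos\phi}
=\cos k\theta+\cos k\phi+2\sum_{j=1}^{k-1}\cos j\theta\cos(k-j)\phi .
\end{equation}
To check the last identity, multiply by the denominator; the sum telescopes. Both
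$R_k(\theta,\theta)$ and
$\sin k\theta\,\partial_\theta\log w
=\frac12\sin k\theta\,[\cot\frac\theta2-(\beta-1)\tan\frac\theta2]$
are cosine polynomials of degree at most $k$. Hence
\begin{equation}\label{Y}
Y_k=\beta N(X_k-\gamma_k)+\lambda_kX_k+Q_k(X_1,\dots,X_{k-1}),
\end{equation}
where the constants $\gamma_k,\lambda_k$ and the polynomial $Q_k$ do not depend on
$N$.

We show by induction on $k\ge1$ that every moment of $X_k$ is bounded in $N$. Take
$l=k$ and $\varphi(X)=X^{2s-1}$ in \eqref{loop}, with $s\ge1$ an integer, and
divide by $N$. By $|X_j|\le N$, H\"older's inequality and the induction
hypothesis, $M=\langle X_k^{2s}\rangle^{1/2s}$ satisfies
$M^{2s}\le C'(M^{2s-1}+M^{2s-2})$ for large $N$, with $C'$ independent of $N$. So
$M$ is bounded.

Now $\varphi(X)=X-\langle X_l\rangle$ in \eqref{loop} gives
$\mathrm{cov}(X_k,X_l)=k\delta_{kl}/(2\beta)+O(1/N)$. For polynomial $a$ we
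conclude that
\begin{equation}
\langle A\rangle=Na_0+O(1),\qquad \mathrm{var}(A)=\frac{V}{2\beta}+O(1/N).
\end{equation}
For the shot noise, $a=(1-\cos2\theta)/8$ and $V=1/32$. For the moments,
$V=nm_n^2$ by \eqref{telescope}, and $nm_n^2\to1/\pi$ by Wallis' formula. This
proves \eqref{variances}.

\section{The right tail for $n=2$}\label{app:two}

Here $a(T)=T^2$ and $x>\frac34$. We use the classical resolvent method, as in the
appendix of \cite{vmb}, and claim no simplification. Supports for such external
fields were studied in \cite{kd}. The two-interval solution of \cite{vmb} omits
the condition that the potential be equal on the two intervals. That condition is
imposed in \cite{joint}, whose phase diagram for $(G,P)$ contains the present
case.

\medskip\noindent{\bf A criterion for optimality:}
Let $\mu$ have mean $x$. Suppose that for some $q$ the potential
$U(T)=2\int K(T,T')\,d\mu(T')-qT^2$ is continuous and equals its minimum over
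$[0,1]$ throughout the support of $\mu$. Let $\nu$ have finite energy and mean
$x'$. Expanding the quadratic form \eqref{squares} around $\mu$ and using
$\int U\,d(\nu-\mu)\ge0$, we get
\begin{equation}\label{crit}
I(\nu)-I(\mu)\ge q(x'-x)+2\sum_{k\ge1}\frac{[c_k(\nu)-c_k(\mu)]^2}{k}.
\end{equation}
So $\mu$ is the unique minimizer at $x$, and $q$ is a subgradient of $\Psi$ there.

\medskip\noindent{\bf The candidates:}
For $0\le l_1<l_2<1$ put $\zeta=(1-l_1-l_2)/2$, and assume $l_1\le\zeta\le l_2$.
The function
\begin{equation}
F(z)=-z+(z-\zeta)\sqrt{\frac{z-l_1}{z}}\sqrt{\frac{z-l_2}{z-1}}
\end{equation}
is analytic off $[0,l_1]\cup[l_2,1]$. At infinity $zF(z)$ tends to
$1/q:=(1-l_1^2-l_2^2)/4-\zeta^2/2$. By Cauchy's formula applied to the jump of $F$
across the cuts, $q>0$ and $qF(z)=\int d\mu(T)/(z-T)$, where $\mu$ is the
probability measure with density
\begin{equation}\label{twocut}
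\frac q\pi\,|T-\zeta|\sqrt{\frac{(T-l_1)(T-l_2)}{T(1-T)}},\qquad
T\in(0,l_1)\cup(l_2,1).
\end{equation}
Its potential is continuous, with $U'(T)=-2q\,[\mathrm{Re}\,F(T+i0)+T]$. This
derivative vanishes inside the cuts. In the gap it equals $-2q(T-\zeta)\tau(T)$,
where
\begin{equation}
\tau(T)=\sqrt{\frac{(T-l_1)(l_2-T)}{T(1-T)}} .
\end{equation}
Thus $U$ rises and then falls across the gap, and $U(l_1)-U(l_2)$ has the sign of
\begin{equation}
H(l_1,l_2)=\bar T-\zeta,\qquad
\bar T=\int_{l_1}^{l_2}T\tau\,dT\Big/\int_{l_1}^{l_2}\tau\,dT .
\end{equation}
The function $H$ is defined and continuous for all $0\le l_1<l_2<1$. The criterion
holds if $H=0$, or if $l_1=0$ and $H\ge0$. In both cases the assumption
$l_1\le\zeta\le l_2$ is automatic. The two-interval density of \cite{vmb} has
$\zeta=l_2$, for which $H<0$.

\medskip\noindent{\bf The two regimes:}
When either endpoint is raised, the ratio of the new weight $\tau$ to the old one
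is nondecreasing in $T$ (each weight being zero outside its gap). So $\bar T$ does
not decrease, and $H$ increases in each variable at rate at least $\frac12$.

Fix $l_1\in[0,\frac14)$. Then $H\to2l_1-\frac12<0$ as $l_2\downarrow l_1$, while
$H>0$ for $l_2$ near $1$. Hence $H$ has a unique zero $l_2=\ell(l_1)$. The
function $\ell$ is continuous, and it is analytic on $(0,\frac14)$ by the implicit
function theorem. On this curve $l_1<\zeta<l_2$, that is,
$(1-l_1)/3<l_2<1-3l_1$. So $\ell(l_1)\to\frac14$ as $l_1\uparrow\frac14$, and
$l_*:=\ell(0)>\frac13$.

Follow the curve from $(\frac14,\frac14)$ to $(0,l_*)$, and then the segment
$l_1=0$, $l_*\le l_2<1$. Every measure on this path is a minimizer. Its moments
are the Laurent coefficients of $qF$, so they are rational in $l_1,l_2$, and its
mean $x$ varies continuously. The path starts from $f_{3/4}\,\omega$, where
$x=\frac34$, and $x\to1$ at its other end. By uniqueness of the minimizer, no
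value of $x$ occurs twice. The support therefore consists of two intervals for
$\frac34<x<x_3$ and of one interval for $x_3\le x<1$, where $x_3$ is the mean at
$(0,l_*)$. Since $q$ is continuous along the path, $\Psi'=q$.

For $l_1=0$ and $l_2=l$, elementary integrations give the mean
\begin{equation}
\xi(l)=\frac{15+27l+13l^2+9l^3}{16(1+3l)}
\end{equation}
and turn $H(0,l_*)=0$ into
\begin{equation}
(1-l_*)(1+3l_*)\,\mathrm{artanh}\sqrt{l_*}=(1+l_*)\sqrt{l_*}.
\end{equation}
As $\xi'>0$ on $(\frac13,1)$, we have
$x_3=\xi(l_*)>\xi(\frac13)=\frac{29}{36}$. Numerically, $l_*\approx0.540$ and
$x_3\approx0.830$.

\medskip\noindent{\bf The singular points:}
By \eqref{PsiT}, the only singular point below $\frac34$ is $\frac3{16}$. For
$x>\frac34$ the minimizer does not give equality in \eqref{CS}. So $\Psi$ lies
strictly above the parabola there, and $\frac34$ is singular.

For $l_1=0$ and $\frac13<l_2<1$, the measure \eqref{twocut} is the affine image on
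$[l_2,1]$ of a quadratic polynomial times $\omega$. By \eqref{squares}, its energy
is $-\log(1-l_2)$ plus a rational function of $l_2$, and so it is analytic in
$x\in(\frac{29}{36},1)$. This energy equals $\Psi$ for $x\ge x_3$. It exceeds
$\Psi$ for $x<x_3$, where the minimizer is a different measure. Hence $\Psi$ is
analytic on $(x_3,1)$ and singular at $x_3$.

On the two-interval curve, let a dot denote $d/dl_1$. Adding \eqref{crit} to the
same inequality with $\mu$ and $\nu$ exchanged, and letting the two points merge,
gives $\dot q\,\dot x\ge4\dot c_k^2/k$ for every $k$. If $\dot x$ vanished, all
moments would be stationary, and $d(qF)/dl_1$ would vanish identically in $z$.
This is impossible, because that derivative is unbounded near $z=l_1$. So
$\dot x\ne0$, and $\Psi'=q$ is analytic in $x$ on $(\frac34,x_3)$.

There are therefore exactly three singular points. We make no claim about the
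order of the transitions at $\frac34$ and $x_3$.

\end{document}
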